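# Delays of the Best Arm versus Delays of the Played Arms in Nonstochastic Bandits and Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When delays depend on the arm, regret can be bounded in terms of the delays of the comparator, or in terms of the total delay $x$ of the arms that the learner plays. Van der Hoeven and Cesa-Bianchi (2022) give bounds of both kinds, for different algorithms. We show that the minimum of the two is unattainable by a factor polynomial in the horizon, even with two arms and full information. We then determine the trade-off. For functions $f$ and $h$ in a class that includes the concave bounds, regret $f(x)$ against undelayed arms is compatible with regret $h(x)$ against all $K$ arms if and only if, up to universal constants, $f(x)\ge\ln K\int_0^x du/h(u)$ and $h(x)\ge\int_0^x du/f(u)$. Neither condition implies the other. The matching algorithm works with concealed bandit feedback and needs no bound on the number of missing losses.

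## 1 INTRODUCTION

A lender learns the outcome of an overnight loan the next morning, and that of a mortgage years later. In choosing among such products, the lender may hope for two things. If the best product reports quickly, the slow products should do no harm. And if slow products are rarely chosen, their delays should hardly matter, whichever product is best. This paper determines how far these hopes are compatible.

We use the model of van der Hoeven and Cesa-Bianchi (2022). There are $K\ge2$ arms and $T\ge2$ rounds. An oblivious adversary fixes losses $\ell_t(i)\in[0,1]$ and integer delays $d_t(i)\ge0$. In round $t$ the learner chooses a distribution $q_t$ over the arms. Let
$$m_t(i)=\{s<t: s+d_s(i)\ge t\},\qquad \rho_t(i)=|m_t(i)|$$
be the set and the number of missing losses of arm $i$.

In the *full information* setting, every $\ell_t(i)$ is revealed at the end of round $t+d_t(i)$. In the *concealed bandit* setting, the learner draws $i_t\sim q_t$ and receives only $\ell_t(i_t)$, at the end of round $t+d_t(i_t)$. In the *partially concealed bandit* setting, $\rho_t(i_t)$ arrives together with this loss. The regret against arm $i$ is
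$$R_T(i)=\mathbb E\sum_{t=1}^T\big(\langle q_t,\ell_t\rangle-\ell_t(i)\big).$$

Put $N=T$ for full information and $N=KT$ for bandits. Then $\lambda=\sqrt{N\ln K}$ is the order of the regret of exponential weights without delays. The *comparator delay* and the *played delay* are
$$D_T(i)=\sum_{t=1}^T\rho_t(i),\qquad X_T=N+\mathbb E\sum_{t=1}^T\langle q_t,\rho_t\rangle .$$
For worst-case losses, the bounds of van der Hoeven and Cesa-Bianchi (2022) take the forms
$$R_T(i)=\widetilde O\big(\sqrt{N+D_T(i)}+\rho^\star\big)\qquad\text{and}\qquad R_T(i)=\widetilde O\big(\sqrt{X_T}+\rho^\star\big),\tag{1}$$
where $\rho^\star\ge\max_{t,i}\rho_t(i)$ and $\widetilde O$ hides logarithms. The first comes from their Theorems 1 and 2, and the second from their result for concealed bandits.

A small example shows the tension. Arm 1 has loss $1/2$ and no delay. Arm 2 has a constant loss, either $0$ or $1$, and reports nothing until the game ends. To have regret $\widetilde O(\sqrt T)$ against arm 1, the learner can play arm 2 only $\widetilde O(\sqrt T)$ times. Then $\sqrt{X_T}=\widetilde O(T^{3/4})$, while the regret against arm 2 may be linear. Here $\rho^\star$ is of order $T$, so the example does not yet say anything about (1). We will show that the conflict persists when $\rho^\star$ is negligible.

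**Related Works.** For delays that do not depend on the arm, Weinberger and Ordentlich (2002) found the optimal regret with full information and a constant delay. Bandit lower bounds are due to Cesa-Bianchi et al. (2019) and Masoudian et al. (2022), and upper bounds for arbitrary delays to Thune et al. (2019) and Zimmert and Seldin (2020). In that setting $X_T=N+D_T(i)$ for every $i$, so our question does not arise.

The closest work is van der Hoeven and Cesa-Bianchi (2022), which contains no lower bounds. Huang et al. (2023) observe that their guarantees extend to arm-dependent delays, in terms of the delay that the learner experiences. Bounds involving the delay of the best arm also appear in stochastic bandits (Schlisselberg et al., 2024).

Trade-offs between the regrets against different comparators were studied without delays by Even-Dar et al. (2008), Kapralov and Panigrahy (2011), Koolen (2013) and Lattimore (2015). Hu et al. (2026) study safety with respect to a baseline under arm-independent delays. Our problem differs in that the learner can enlarge its own regret allowance by playing slow arms.

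**Contributions.** Throughout, $f\le h$ are nondecreasing functions from $[0,\infty)$ to $[\lambda,\infty)$, which may depend on $K$ and $T$. A learner *guarantees* $(f,h)$ if on every instance
$$R_T(i)\le h(X_T)\ \text{ for all } i,\qquad R_T(i)\le f(X_T)\ \text{ whenever } D_T(i)=0 .$$
We call $(f,h)$ *admissible* if, for every $x$ with $h(x)\le T$,
$$\text{(I)}\quad f(x)\ge\ln K\int_0^x\frac{du}{h(u)},\qquad\qquad\text{(II)}\quad h(x)\ge\int_0^x\frac{du}{f(u)} .$$
A function $f$ is *regular* if it is continuous and $f(x)/x$ is nonincreasing. Every continuous concave bound is regular.

Our main result holds in all three feedback settings, with a universal constant $C$:

- If $(f,h)$ can be guaranteed, then $(Cf,Ch)$ is admissible (Theorem 1).
- If $f$ and $h$ are regular and $(f,h)$ is admissible, then $(Cf,Ch)$ can be guaranteed (Theorem 2).

Our bounds also describe all guarantees that depend on both kinds of delay. Up to logarithmic factors, the best ones form the family
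$$R_T(i)\lesssim f(X_T)+\min\Big\{\sqrt{D_T(i)},\ \frac{X_T}{f(X_T)}\Big\}\tag{2}$$
(Corollaries 2 and 4). The choice $f(x)=\lambda+\sqrt x$ gives the second bound in (1). The choice $f\equiv\lambda$ strengthens the first, by capping its delay term at $X_T/\lambda$. The minimum of the two bounds in (1) is out of reach by a factor of order at least $T^{1/12}$. Without the $\rho^\star$ terms the factor is $\widetilde\Theta(T^{1/6})$ for two arms. We also show that the $\ln T$ under the square root in the comparator bounds of van der Hoeven and Cesa-Bianchi (2022) is necessary (Corollary 3).

Section 2 constructs an adversary, from which Section 3 derives all our lower bounds. Section 4 gives the matching algorithm, and Section 5 lists what remains open. The letters $c$ and $C$ denote positive universal constants whose values may change.

## 2 ADVERSARY

Two observations simplify the construction. First, a full information learner can simulate a bandit learner and predict $\mathbb E[q_t]$. This is a deterministic function of the full information feedback received before round $t$, and it has the same $R_T(i)$ and $X_T$. We may therefore assume a deterministic full information learner. Against such a learner, any adaptively constructed array of losses and delays can be fixed in advance.

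Second, suppose that no loss is missing after some round. We can complete the instance with undelayed rounds in which all losses are $1/2$, and this changes neither the regrets nor $X_T$ nor $D_T$. So the learner's guarantees must already hold at that point.

A *segment* is a run of rounds, at the start and end of which no loss is missing, and in which arm 1 is undelayed. We write $\Delta_i$ for the regret against arm $i$ accumulated during a segment.

**Lemma 1.** *There is a universal constant $C_0\ge1$ with the following property. Let $d\ge1$ and $1\le\kappa\le\log_2K$ be integers, and let $1\le a\le H$ with $H\ge\kappa$. Consider any history after which no loss is missing and at least $C_0(H+H^2/d)$ rounds remain. It can be extended by a segment of at most that many rounds, with all delays smaller than $d$, such that:*

*(a) the segment adds at most $C_0aH/\kappa$ to $X_T$, and at most $C_0H^2$ to each $D_T(i)$;*

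*(b) $\Delta_1\ge-C_0a$, and $\Delta_i\ge-C_0H$ for all $i$;*

*(c) either $\Delta_1\ge a$, or $\Delta_i\ge H$ for some $2\le i\le2^\kappa$.*

The proof is in Appendix A. The slow arms follow random walks that are slightly worse than arm 1 on average, so each unit of played delay costs about $\kappa/H$ against arm 1. A learner that never loses $a$ can therefore afford a played delay of only about $aH/\kappa$. It also cannot often gain much more than $a$. Meanwhile, with constant probability, some slow arm gains more than $H$.

Part (c) leaves the learner a choice. Part (b) lets us chain segments at increasing scales, so that the learner's guarantee dictates this choice every time.

## 3 LOWER BOUNDS

**Theorem 1.** *Let $1\le d\le T$ be an integer. Suppose that a learner guarantees $(f,h)$ on all instances whose delays are smaller than $d$. Then for every $x$ with $h(x)\le c\sqrt{dT}$,*
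$$f(x)\ge c\ln K\int_0^x\frac{du}{h(u)}\qquad\text{and}\qquad h(x)\ge c\int_0^x\frac{du}{f(u)} .$$
*In particular, if $d=T$ then $(f/c,h/c)$ is admissible.*

*Sketch proof.* For the first inequality, we run one segment for each scale of $h$, with $H$ so large that the second alternative in (c) would break the guarantee. Every segment then adds to the regret against arm 1. For the second inequality, we run one segment for each scale of $f$, with $a$ so large that the first alternative is excluded. These increments must all accrue to the same arm, so we take $\kappa=1$. Appendix B has the complete proof.

Both inequalities are needed. Let $K=2$. The pair $(\lambda,\ \lambda+x/\lambda)$ satisfies (II) and violates (I) by a factor of order $\ln T$. The pair $(\lambda+xT^{-3/4},\ T^{3/4}+xT^{-3/4})$ satisfies (I) and violates (II) by such a factor at $x=T^{3/2}$. Yet both pairs satisfy $f(x)h(x)\ge x$.

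We now return to (1).

**Corollary 1.** *Let $K=2$ and $\alpha,\beta\ge1$. Suppose that a learner, given a valid bound $\rho^\star$, always satisfies*
$$R_T(i)\le\min\Big\{\alpha\big(\sqrt{N+D_T(i)}+\rho^\star\big),\ \beta\big(\sqrt{X_T}+\rho^\star\big)\Big\}.$$
*Then $\alpha\beta^2\ge cT^{1/4}$. If the bound holds without the $\rho^\star$ terms, then $\alpha\beta^2\ge c\sqrt T$.*

*Proof.* Take $d=\rho^\star=\lceil\sqrt T\rceil$ in the first case and $d=T$ in the second. We show that $\alpha\beta^2\ge c\sqrt d$. Let $a=5\alpha\sqrt T$ and $H=\sqrt{dT}/(2C_0)$. If $a>H$ we are done. Otherwise apply Lemma 1 with $\kappa=1$. The first bound gives $\Delta_1<a$, so $\Delta_2\ge H$. Since $aH\ge25T$ and $X_T\le N+C_0aH$, the second bound gives $H\le C\beta\sqrt{aH}$. Thus $H\le C^2\beta^2a$. ∎

The next two consequences are proved in Appendix B.

**Corollary 2.** *Suppose that $R_T(i)\le B(X_T,D_T(i))$ on all instances, where $B\ge\lambda$ is nondecreasing in each argument. Let $f(x)=B(x,0)$. Then for all $x\ge0$ and $0\le y\le T^2$,*
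$$B(x,y)\ge c\Big(f(x)+\min\big\{\sqrt y,\ x/f(x)\big\}\Big).$$

**Corollary 3.** *Let $K=2$ and let $T$ be large enough. Suppose that $R_T(1)\le T^{0.6}$ whenever arm 1 is undelayed and all delays are smaller than $\sqrt T$. Then on some such instance*
$$R_T(2)\ge\max\big\{T^{0.7},\ c\sqrt{D_T(2)\ln T}\big\}.$$

Hence a bound of the form $\sqrt{g(T)D_T(i)}+\widetilde O(\sqrt T+\rho^\star)$ requires $g(T)=\Omega(\ln T)$. This is a delayed counterpart of the logarithmic price of favoring one expert (Even-Dar et al., 2008) or an expert with a small loss range (Bubeck et al., 2017).

## 4 ALGORITHM

Fix an admissible pair of regular functions $(f,h)$. We assume $\lambda\le T$, since our bounds are trivial otherwise.

The algorithm keeps several copies of each arm. *Corrected copies* give the bound in the comparator delay. They use a grid of learning rates with correction terms, as in Chen et al. (2021) and van der Hoeven and Cesa-Bianchi (2022). One further copy, the *guard*, enforces the bound $h$. Its potential has a pole, as in the polynomial forecaster of Audibert and Bubeck (2009), and an amplitude that is spent as played delay accumulates.

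**Weights.** Let $\gamma=\lambda/N$. With full information, set $w_t(i)=1$. For bandits, use the implicit exploration weights of Neu (2015), $w_t(i)=\mathbb 1[i_t=i]/(q_t(i)+\gamma)$. In both cases $w_t(i)\le1/\gamma$, $\sum_iw_t(i)q_t(i)\le1$, and $w_t(i)$ has mean at most 1 given the past. The learner tracks the played delay through $\widehat X_0=0$ and
$$\widehat X_t=\widehat X_{t-1}+\sum_{i=1}^K\ \sum_{s\in m_t(i)\cup\{t\}}w_s(i)\,w_t(i)\min\{q_s(i),q_t(i)\}.$$
A concealed bandit learner can compute this, because only its own pending pulls contribute.

**Epochs.** Let $x_0=0$. If $h(x_{k-1})>T/2$, set $x_k=\infty$ and call epoch $k$ *unguarded*. Otherwise the epoch is *guarded*, and $x_k$ is the least $x$ with $h(x)=2h(x_{k-1})$ or $f(x)=Kf(x_{k-1})$. Such an $x$ exists: otherwise $h\le T$ everywhere and $f$ is bounded, contradicting (I). Note that $h(x_k)\le T$. Set
$$\nu_k=\begin{cases}\ln K/h(x_k)&\text{if }h(x_k)=2h(x_{k-1})\quad\text{(type 1)},\\ f(x_k)/x_k&\text{otherwise}\quad\text{(type 2)}.\end{cases}$$

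**Copies.** A copy $e$ has a score $z_e$, which is $0$ at creation, a potential $\Phi_e$, and a *mass* $p_e=\Phi_e'(z_e)$. For $j=1,\dots,J=\lceil\log_2T\rceil$, each arm has a corrected copy with
$$\Phi_e(z)=\frac{4^{-j}}{K\eta_j}\exp(\eta_jz),\qquad\eta_j=\gamma\,2^{-j-2}.$$
During a guarded epoch $k$, each arm also has a guard with
$$\Phi_e(z)=A\,\phi(z),\qquad\phi(z)=\frac1{(K^2+1)\exp(-\nu_kz)-1},\qquad z<\bar z_k:=\frac{\ln(K^2+1)}{\nu_k}.$$
The guards share the amplitude $A$, which starts at $12\nu_kx_k$.

**Tickets.** A ticket opened in round $t$ by a copy of arm $i$ records the *weight* $w=w_t(i)$ and the *level* $v$, which is the copy's mass when $q_t$ was played. To *settle* a ticket $(w,v)$ of copy $e$ with loss $\ell$, we perform two steps.

- **(S1)** If $e$ is a corrected copy, lower $z_e$ by $2\eta_jwW$, where $W$ is the total weight of its other open tickets. If $e$ is a guard, lower $A$ by $4\nu_k\xi$, where $\xi=\sum ww'\min\{v,v'\}$ and the sum runs over the open tickets $(w',v')$ of $e$, including this one.
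- **(S2)** With the resulting mass $p_e$, lower $z_e$ by $\ell\,w\min\{1,v/p_e\}$ and close the ticket.

Step (S2) is a version of the delay-adapted estimator of Jin et al. (2022). The early settlement in step 2 below is a variant of skipping (Thune et al., 2019).

> **Algorithm 1.** Create the corrected copies, set $k=1$, and create the guards if epoch 1 is guarded. For $t=1,\dots,T$:
>
> 1. Add a common number to all scores so that the masses sum to 1. Play $q_t$, where $q_t(i)$ is the total mass of the copies of arm $i$. Compute $w_t$ and $\widehat X_t$.
> 2. Each corrected copy of each arm with $w_t(i)>0$ opens a ticket. If its open tickets now weigh more than $1/(4\eta_j)$, it settles the new ticket at once with loss 1.
> 3. If $\widehat X_t\le x_k$, the guards of these arms, if any, open tickets. Otherwise remove all guards with their tickets, move to the epoch $k$ with $x_{k-1}<\widehat X_t\le x_k$, and create new guards if it is guarded.
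> 4. Settle, one at a time and with their true losses, the open tickets whose losses arrive.

Step 1 is well defined, because the total mass increases continuously from $0$ to $\infty$ with the shift.

**Theorem 2.** *Let $f$ and $h$ be regular and let $(f,h)$ be admissible. In each of the three feedback settings, Algorithm 1 satisfies, for every instance and every arm $i$,*
$$R_T(i)\le C\min\Big\{h(X_T),\ f(X_T)+\sqrt{D_T(i)\ln(KT)}\Big\}.$$

The proof, in Appendix C, rests on three lemmas. The first holds for every realization of the learner's draws. Define
$$\widehat L(i)=\sum_tw_t(i)\ell_t(i),\qquad\widehat D(i)=\sum_t\sum_{s\in m_t(i)}w_s(i)w_t(i),$$
$$\widehat R(i)=\sum_{t,i'}w_t(i')q_t(i')\ell_t(i')-\widehat L(i).$$
In the next two lemmas, sums over $k$ run over the guarded epochs $k\le\bar k$.

**Lemma 2.** *Let $\bar k$ be the final epoch, and let*
$$Q=\frac4\gamma+\gamma\sum_{t,i}w_t(i)^2q_t(i)+\bar k+19\sum_k\nu_k\Big(\min\{\widehat X_T,x_k\}+\frac{x_k}K\Big).$$
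*Then $\widehat R(i)\le Q+\ln(4^jK)/\eta_j+10\eta_j\widehat D(i)$ for all $i$ and $j$. If epoch $\bar k$ is guarded, then also $\widehat R(i)\le Q+\sum_k\bar z_k$.*

Admissibility controls the two sums over epochs.

**Lemma 3.** *If $x_{\bar k-1}<x\le x_{\bar k}$, then $\bar k\le Cf(x)$,*
$$\sum_k\nu_k\Big(\min\{x,x_k\}+\frac{x_k}K\Big)\le9f(x),\qquad\text{and}\qquad\sum_k\bar z_k\le27h(x).$$

It remains to compare $\widehat X_T$ with $X_T$. In the bandit setting, $q_t(i)$ can be correlated with the event $i_s=i$ even when $s\in m_t(i)$, because another arm played in round $s$ might already have reported. We therefore do not factor the expectation as van der Hoeven and Cesa-Bianchi (2022) do. Instead we use a bound that is uniform in the value of $q_t(i)$.

**Lemma 4.** *$\mathbb E[\widehat X_T]\le5X_T$.*

*Proof.* With full information, $\widehat X_T\le X_T$ by definition. For bandits, the terms with $s=t$ contribute at most $KT$ in expectation. Fix $t$ and $i$ with $\rho=\rho_t(i)\ge1$, and let
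$$Z(\theta)=\sum_{s\in m_t(i)}w_s(i)\min\{q_s(i),\theta\}.$$
The remaining terms for this $t$ and $i$ contribute at most $\mathbb E\,Z(q_t(i))$.

For fixed $\theta$, each summand of $Z(\theta)$ lies in $[0,1]$ and has conditional mean at most $\theta$. Since $e^y\le1+2y$ on $[0,1]$, we get $\mathbb E\,e^{Z(\theta)}\le e^{2\theta\rho}$. Monotonicity of $Z$ and the inequality $y\le e^y$ give
$$Z(q_t(i))\le3\lceil\rho q_t(i)\rceil+\sum_{n\ge1}e^{Z(n/\rho)-3n}.$$
Hence $\mathbb E\,Z(q_t(i))\le3\rho\,\mathbb E[q_t(i)]+4$. Summing over $t$ and $i$ gives $\mathbb E[\widehat X_T]\le5KT+3\,\mathbb E\sum_t\langle q_t,\rho_t\rangle\le5X_T$. ∎

Theorem 2 yields the family (2), which matches Corollary 2 up to logarithms.

**Corollary 4.** *For every regular $f$, and in each feedback setting, some learner satisfies*
$$R_T(i)\le C\Big(f(X_T)+\min\Big\{\sqrt{D_T(i)\ln(KT)},\ \ln K\,\ln(eT)\,\frac{X_T}{f(X_T)}\Big\}\Big).$$

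The second statement of Corollary 1 is therefore tight up to logarithms. Given $\alpha\beta^2=\sqrt T$, take $f(x)=\lambda+\min\{\sqrt x/\beta,\ \alpha\sqrt T\}$. The regret is $\widetilde O(\alpha\sqrt{N+D_T(i)})$. If $\sqrt{X_T}/\beta\le\alpha\sqrt T$, it is also $\widetilde O(\beta\sqrt{X_T})$. Otherwise $\beta\sqrt{X_T}>T$, and that bound is trivial.

## 5 FUTURE WORK

Our characterization covers bounds that are at least $\lambda$. For bandits this leaves out the range between $\sqrt{KT}$ and $\sqrt{KT\ln K}$. Theorem 1 needs no regularity, and we do not know whether Theorem 2 does. Finally, the comparator bounds of van der Hoeven and Cesa-Bianchi (2022) are first-order in the losses, whereas our upper bound is not. Our lower bounds constrain such refinements in the worst case, but the exact trade-off for small losses remains open.

### References

J.-Y. Audibert and S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.

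S. Ben-David, D. Pál, and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.

S. Bubeck, N. Devanur, Z. Huang, and R. Niazadeh (2017). Online auctions and multi-scale online learning. *EC*.

N. Cesa-Bianchi, C. Gentile, and Y. Mansour (2019). Delay and cooperation in nonstochastic bandits. *JMLR*.

L. Chen, H. Luo, and C.-Y. Wei (2021). Impossible tuning made possible: A new expert algorithm and its applications. *COLT*.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.

D. van der Hoeven and N. Cesa-Bianchi (2022). Nonstochastic bandits and experts with arm-dependent delays. *AISTATS*. arXiv:2111.01589.

T. Hu, L. Cai, and E.-V. Vlatakis-Gkaragkounis (2026). Prudent-Banker: No extra fees for baseline safety in adversarial bandits with and without delays. arXiv:2605.23351.

J. Huang, Y. Dai, and L. Huang (2023). Banker online mirror descent: A universal approach for delayed online bandit learning. *ICML*.

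T. Jin, T. Lancewicki, H. Luo, Y. Mansour, and A. Rosenberg (2022). Near-optimal regret for adversarial MDP with delayed bandit feedback. *NeurIPS*.

M. Kapralov and R. Panigrahy (2011). Prediction strategies without loss. *NeurIPS*.

W. Koolen (2013). The Pareto regret frontier. *NeurIPS*.

T. Lattimore (2015). The Pareto regret frontier for bandits. *NeurIPS*.

S. Masoudian, J. Zimmert, and Y. Seldin (2022). A best-of-both-worlds algorithm for bandits with delayed feedback. *NeurIPS*.

G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

O. Schlisselberg, I. Cohen, T. Lancewicki, and Y. Mansour (2024). Delay as payoff in MAB. arXiv:2408.15158.

T. S. Thune, N. Cesa-Bianchi, and Y. Seldin (2019). Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*.

M. Weinberger and E. Ordentlich (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory*.

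J. Zimmert and Y. Seldin (2020). An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*.

## A DETAILS OF SECTION 2

The construction uses two standard devices: repeating a loss until it is revealed (Weinberger and Ordentlich, 2002), and indexing arms by one bit per phase (see, e.g., Ben-David et al., 2009).

**Proof of Lemma 1.** Set
$$\delta=2^{-10},\quad\tau=\frac{64H}{\delta\kappa},\quad n=\min\{d,\lceil\tau\rceil\},\quad L=\Big\lceil\frac{\tau^2}{n^2}\Big\rceil,\quad\theta=\frac1{8\sqrt L},\quad\mu=\frac{2a}{\theta\delta}.$$
Since $\tau\ge1$, we have $n\le2\tau$ and $\tau\le n\sqrt L\le3\tau$.

*The segment.* Give the arms $1,\dots,2^\kappa$ distinct labels in $\{0,1\}^\kappa$, with the zero label going to arm 1. Any further arms also get the zero label. There are $\kappa$ phases, each consisting of $L$ blocks of $n$ rounds. In phase $j$, an arm is *slow* if bit $j$ of its label is 1. The other arms have loss $1/2$ and no delay.

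Each block has an independent sign $\sigma\in\{-1,1\}$ with mean $-\theta$. Throughout the block the slow arms have loss $(1-\sigma)/2$, and these losses are revealed when the block ends. Let $Y_{j,l}$ be the sum of the first $l$ signs of phase $j$, and define
$$U=\sum_j(Y_{j,L})_+,\qquad V=\sum_j\max_l|Y_{j,l}|.$$

Let $M$ be the cumulative probability that the learner puts on slow arms. The segment ends early in two cases.

- If $M$ reaches $\mu$ in some round, the current block and the segment end with that round.
- If, after a block, the value of $V$ computed from the blocks so far exceeds $3\kappa\sqrt L/\delta$, the segment ends.

*Bounds that hold for all signs.* All delays, and all $\rho_t(i)$, are smaller than $n\le d$. The length is at most $\kappa nL\le9\kappa\tau^2/n\le9\kappa(\tau+\tau^2/d)$, which is $O(H+H^2/d)$. Each $D_T(i)$ grows by at most $\kappa Ln^2=O(H^2)$. Since $M\le\mu+1\le2\mu$, the played delay grows by at most $2n\mu\le96a\tau/\delta=O(aH/\kappa)$. This proves (a).

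By the second stopping rule, the loss of any arm in the segment exceeds that of arm 1 by at most $\frac n2(3\kappa\sqrt L/\delta+1)=O(H)$. So $\Delta_i\ge\Delta_1-O(H)$. It now suffices to find signs for which (c) holds and $\Delta_1\ge-a/\delta$.

*The learner.* If some signs give $\Delta_1\ge a$, we are done. Assume therefore that $\Delta_1<a$ for all signs. Let $M_b$ be the part of $M$ that comes from block $b$, with $M_b=0$ if the block is not started. It is determined by the signs of the earlier blocks. Since $\Delta_1=-\frac12\sum_b\sigma_bM_b$,
$$0\le\tfrac\theta2\,\mathbb E[M]=\mathbb E[\Delta_1]\le a .$$
Markov's inequality, applied to $M$ and to the positive variable $a-\Delta_1$, gives
$$\mathbb P(M\ge\mu)\le\delta,\qquad\mathbb P(\Delta_1\le-a/\delta)\le\delta.\tag{3}$$

*The walks.* Doob's inequality gives $\mathbb E\max_l|Y_{j,l}|\le2\sqrt L+\theta L\le3\sqrt L$. Hence
$$\mathbb P\big(V>3\kappa\sqrt L/\delta\big)\le\delta.\tag{4}$$

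Generate the signs from fair signs by flipping each $+1$ with probability $\theta$. Let $Y$ be the sum of the $L$ fair signs of phase $j$. Then $Y_{j,L}\le Y$ and $\mathbb E[Y-Y_{j,L}]=\sqrt L/8$. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{L/3}.$$
It follows that $\mathbb E(Y_{j,L})_+\ge\frac12\sqrt{L/3}-\sqrt L/8\ge\sqrt L/8$ and $\mathbb E(Y_{j,L})_+^2\le L$. Thus $\mathbb EU\ge\kappa\sqrt L/8$ and $\mathbb EU^2\le\kappa^2L$. The Paley–Zygmund inequality yields
$$\mathbb P\big(U\ge\kappa\sqrt L/16\big)\ge\tfrac1{256}=4\delta.\tag{5}$$

*Conclusion.* Choose signs for which the event in (5) occurs and none of the three events in (3) and (4) does. Then the segment runs to its full length. Let $i$ be the arm whose $j$th bit is 1 exactly when $Y_{j,L}>0$. Since $U>0$, we have $2\le i\le2^\kappa$, and
$$\Delta_i=\Delta_1+\frac{nU}2\ge-\frac a\delta+\frac{\kappa\tau}{32}=\frac{2H-a}\delta\ge H.\qquad∎$$

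## B DETAILS OF SECTION 3

Let $\Gamma=2C_0+1$, so that
$$C_0\sum_{1\le l<k}\Gamma^l\le\Gamma^k/2.\tag{6}$$

**Proof of Theorem 1.** We have $\lambda\le h(x)\le T$, which implies $\lambda\ge\ln K$. Also $\lambda\ge\sqrt{T\ln 2}\ge1$. Since
$$\ln K\int_0^N\frac{du}{h(u)}\le\lambda\qquad\text{and}\qquad\int_0^N\frac{du}{f(u)}\le2\lambda,$$
it suffices to treat $x>N$ and to bound the integrals over $[N,x]$.

Both constructions below use segments whose parameters $H_k$ sum to $O(h(x))$. Their total length is $O(h(x)+h(x)^2/d)$, which is at most $T$ when $c$ is small enough.

*First inequality.* Let $\kappa=\lfloor\log_2K\rfloor\ge\frac12\ln K$. Define $\bar k$ by $\lambda\Gamma^{\bar k-1}\le h(x)<\lambda\Gamma^{\bar k}$. For $1\le k\le\bar k$, let $b_k$ be the length of the interval $\{u\in[N,x]:\lambda\Gamma^{k-1}\le h(u)<\lambda\Gamma^k\}$, and set
$$H_k=2\lambda\Gamma^k\ge\kappa,\qquad a_k=\min\Big\{H_k,\frac{\kappa b_k}{2C_0H_k}\Big\}.$$
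For $k=1,\dots,\bar k$ in turn, run the segment of Lemma 1 with parameters $(a_k,H_k)$, skipping it if $a_k<1$.

Suppose that segment $k$ is run, so that $b_k>0$. By (a), the played delay after it is at most $N+\frac12\sum_{l\le k}b_l$. At that argument $h$ is smaller than $\lambda\Gamma^k$, so all regrets are then smaller than $H_k/2$. Before the segment they were at least $-H_k/2$, by (b) and (6). Hence $\Delta_i<H_k$ for every $i$.

Part (c) now gives $a_k\le\Delta_1<H_k$, and so $a_k=\kappa b_k/(2C_0H_k)$. For a skipped segment this last quantity is smaller than 1. The final played delay is at most $x$, and therefore
$$f(x)\ge R_T(1)\ge\sum_k\frac{\kappa b_k}{2C_0H_k}-\bar k\ge\frac\kappa{4C_0\Gamma}\int_N^x\frac{du}{h(u)}-\bar k .$$
Since $\bar k=O(\ln T)=O(f(x))$, the first inequality follows.

*Second inequality.* Let $\kappa=1$. Define $\bar k$ and $b_k$ as above with $f$ in place of $h$, and put $a_k=2\lambda\Gamma^k$. We claim that
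$$\sum_k\frac{b_k}{2C_0a_k}<(4\Gamma+2)h(x).$$
This suffices, because the left side is at least $\frac1{4C_0\Gamma}\int_N^xdu/f(u)$.

If the claim fails, choose $0\le H_k\le b_k/(2C_0a_k)$ with $\sum_kH_k=(4\Gamma+2)h(x)$. Run the segments $(a_k,H_k)$ in turn, skipping those with $H_k<a_k$. The skipped $H_k$ sum to at most $\sum_ka_k\le4\Gamma f(x)\le4\Gamma h(x)$. So the others sum to at least $2h(x)$.

As before, (a) shows that the regret against arm 1 is smaller than $a_k/2$ after segment $k$. By (b) and (6), it was at least $-a_k/2$ before the segment. Thus $\Delta_1<a_k$, and (c) forces $\Delta_2\ge H_k$. In the end $R_T(2)\ge2h(x)$ while $X_T\le x$, a contradiction. ∎

**Proof of Corollary 2.** Let $a=2f(x)$ and $H=\min\{\sqrt y,\ x/f(x)\}/(4C_0)$. Since $B(x,y)\ge f(x)$, it suffices to show that $B(x,y)\ge cH$. This is immediate if $H<a$. It is also immediate if $x<2N$, because then $x/f(x)\le3\lambda$.

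Otherwise apply Lemma 1 with $\kappa=1$ and $d=T$. The segment fits in $T$ rounds, and it gives $X_T\le N+x/2\le x$ and $D_T(2)\le y$. Hence $\Delta_1\le f(x)<a$, and $B(x,y)\ge\Delta_2\ge H$. ∎

**Proof of Corollary 3.** Let $\kappa=1$, $d=\lfloor\sqrt T\rfloor$, $H=T^{0.7}$ and $a_k=2T^{0.6}\Gamma^k$. Let $\bar k=\Theta(\ln T)$ be the last index with $a_k\le H$. Run the segments $(a_k,H)$ for $k=1,\dots,\bar k$. They take $O(T^{0.9}\ln T)$ rounds.

The regret against arm 1 is at least $-a_k/2$ before segment $k$, and at most $T^{0.6}<a_k/2$ after it. So every segment has $\Delta_2\ge H$. Thus $R_T(2)\ge\bar kH$ and $D_T(2)\le C_0\bar kH^2$, which give both bounds. ∎

## C DETAILS OF SECTION 4

**Proof of Lemma 2.** For the analysis, settle all tickets still open after round $T$ with their true losses. When guards are removed, regard their tickets as closed with loss 1, including the tickets they would have opened in that round.

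Let $P$ be the running sum of $wv\ell$ over closed tickets, where $\ell$ is the loss used to close the ticket. At the end,
$$P\ge\sum_{t,i}w_t(i)q_t(i)\ell_t(i).$$
Let $\zeta$ be the running sum of the shifts in step 1. We track
$$\Psi=P+\sum_e\Phi_e(z_e)-\zeta+\sum_e\ \sum_{(w,v)\text{ open at }e}w\,(v-p_e)_+ ,$$
and call the last sum the *liability*. We show that $\Psi\le Q$ at the end.

*Two facts about open tickets.* At a copy with mass $p$, give each open ticket the effective weight $\omega=w\min\{1,v/p\}$, and let $r_e$ be the sum of these effective weights. For $0\le p'\le p$ we have $\min\{v,p'\}\ge(p'/p)\min\{v,p\}$. Since $(v-p)_+=v-\min\{v,p\}$,
$$\text{lowering the mass from }p\text{ to }p'\text{ raises the liability by at most }r_e(p-p').\tag{7}$$
Next, any two open tickets of the copy, possibly identical, satisfy
$$p\,\omega\omega'\le ww'\min\{v,v'\}.\tag{8}$$
Tickets of arm $i$ from rounds $s<t$ can be open together only if $s\in m_t(i)$. Also, the levels of the tickets of arm $i$ from round $t$ sum to at most $q_t(i)$. So during round $t$, (8) gives
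$$\sum_ep_er_e^2\le2\widehat X_t.\tag{9}$$
The guards of epoch $k$ open tickets only while $\widehat X_t\le x_k$. Hence their part of this sum is always at most $2x_k$.

*Step (S2).* The score falls from $z$ by $\omega\ell$, and the mass falls from $p$ to some $p'$. Since $\Phi_e''$ is increasing, $p-p'\le\omega\Phi_e''(z)$. The terms of $\Psi$ change as follows.

- $P$ rises by $wv\ell$.
- The liability $w(v-p)_+$ of the ticket disappears.
- By convexity, the potential changes by at most $-\omega\ell p'\le-w\ell\min\{v,p\}+\omega(p-p')$.
- As in (7), the liability of the other tickets rises by at most $(r_e-\omega)(p-p')$.

Since $wv\ell-w\ell\min\{v,p\}\le w(v-p)_+$, step (S2) raises $\Psi$ by at most
$$r_e(p-p')\le\omega\,r_e\,\Phi_e''(z).\tag{10}$$

*Settling at a corrected copy.* Write $\eta=\eta_j$. Each ticket weighs at most $1/\gamma\le1/(8\eta)$. By step 2, the open tickets of the copy therefore never weigh more than $1/(2\eta)$.

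Suppose that (S1) lowers the mass from $p_0$ to $p$. The potential falls by $(p_0-p)/\eta$, and by (7) the liability rises by at most half of this. So $\Psi$ falls by at least
$$\frac{p_0-p}{2\eta}=\frac{p\,(\exp(2\eta^2wW)-1)}{2\eta}\ge\eta pwW .$$
By (10) and (8), step (S2) raises $\Psi$ by at most $\eta p\omega r_e\le\eta w^2v+\eta pwW$. The net increase is at most $\eta w^2v$. Over all tickets of corrected copies, these increases sum to at most $\gamma\sum_{t,i}w_t(i)^2q_t(i)$.

*Settling at a guard.* Write $\nu=\nu_k$. A pair of tickets enters $\xi$ at most once, when the first of them is settled. So the values of $\xi$ in epoch $k$ sum to at most $\min\{\widehat X_T,x_k\}$, and $A\ge8\nu x_k$ throughout the epoch.

Let $S=1+\sum\phi(z_e)$, where the sum runs over the guards. We have $\phi'=\nu\phi(1+\phi)$ and $\phi''=\nu(1+2\phi)\phi'$. Hence the guards have total mass at most $A\nu S^2$, and each satisfies $\Phi_e''(z_e)\le2\nu Sp_e$. By the Cauchy–Schwarz inequality,
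$$\sum_{\text{guards}}r_ep_e\le\sqrt{2x_k\cdot A\nu S^2}\le AS/2 .$$
Lowering $A$ by any $\varepsilon\le A$ lowers the potentials by $\varepsilon(S-1)$, and multiplies the masses of the guards by $1-\varepsilon/A$. By (7), it changes $\Psi$ by at most
$$-\varepsilon(S-1)+\varepsilon S/2=\varepsilon-\varepsilon S/2.\tag{11}$$
In (S1) we have $\varepsilon=4\nu\xi$. By (10) and (8), step (S2) then adds at most $2\nu S\xi=\varepsilon S/2$. So the settlements at the guards of epoch $k$ add at most $4\nu\min\{\widehat X_T,x_k\}$ in total.

*Creating and removing guards.* Creation adds $AK\phi(0)=12\nu x_k/K$ to $\Psi$.

For removal, first lower $A$ to 0. By (11) this adds at most $12\nu x_k$. Each open guard ticket now has liability $wv$, so closing it with loss 1 leaves $\Psi$ unchanged. The tickets of the current round add at most $\sum_iw_t(i)q_t(i)\le1$. Removal happens only if $x_k<\widehat X_T$.

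*Shifts.* After a shift by $b$ the masses sum to 1. By convexity, the sum of the potentials has changed by at most $b$, whatever the sign of $b$. This is offset by $\zeta$, so only the liability can raise $\Psi$, and only if $b<0$.

Between two shifts, the total mass can rise only through the creation of guards. New guards have total mass $AK\phi'(0)\le15\nu^2x_k/K$. Suppose that they are created in round $t$, and that the next shift lowers each mass $p_e$ by $\varepsilon_e\le p_e$. Then $\sum_e\varepsilon_e\le15\nu^2x_k/K$. By (7) and (9), the liability rises by at most
$$\sum_er_e\varepsilon_e\le\Big(\sum_ep_er_e^2\Big)^{1/2}\Big(\sum_e\varepsilon_e\Big)^{1/2}\le\nu\sqrt{30\widehat X_tx_k/K}\le3\nu\Big(\widehat X_t+\frac{x_k}K\Big).$$
Here $\widehat X_t\le\min\{\widehat X_T,x_k\}$. At the very first shift there are no tickets.

*Conclusion.* The corrected copies start with total potential at most $4/\gamma$. Adding up all the increases gives $\Psi\le Q$. No tickets remain open at the end, so
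$$P\le Q+\zeta-\sum_e\Phi_e(z_e).\tag{12}$$

Consider the $j$th corrected copy $e$ of arm $i$. Its score equals $\zeta$ minus all its decrements. The products $wW$ over its settlements sum to at most $\widehat D(i)$. A ticket settled early in step 2 has $W>1/(4\eta_j)-w\ge1/(8\eta_j)$, so its decrement in (S2) is at most $w\le8\eta_jwW$. The other decrements in (S2) sum to at most $\widehat L(i)$. Therefore
$$\zeta\le z_e+\widehat L(i)+10\eta_j\widehat D(i).$$
Since $z-\Phi_e(z)\le\ln(4^jK)/\eta_j$ for all $z$, and all potentials are positive, (12) gives the first claim.

If epoch $\bar k$ is guarded, every shift occurs during the life of exactly one guard of arm $i$. The shifts during that life sum to the guard's final score, which is below $\bar z_k$, plus its decrements. The decrements of all guards of arm $i$ sum to at most $\widehat L(i)$. So $\zeta\le\sum_k\bar z_k+\widehat L(i)$, and (12) gives the second claim. ∎

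**Proof of Lemma 3.** The value $h(x_k)$ at least doubles from one type 1 epoch to the next, and $f(x_k)$ at least doubles from one type 2 epoch to the next. Hence
$$\bar k\le1+\log_2(T/\lambda)+\log_2(f(x)/\lambda)\le Cf(x).$$
Every guarded $k\le\bar k$ satisfies
$$h(x_k)\le2h(x),\qquad f(x_k)\le Kf(x),\qquad x_k\ln K\le f(x_k)h(x_k),\tag{13}$$
where the last inequality follows from (I).

*The first sum.* For each $u$, the type 1 epochs with $x_k\ge u$ satisfy $\sum1/h(x_k)\le2/h(u)$. There are none if $h(u)>T$. Integrating over $u\in[0,x]$ and using (I),
$$\sum_{\text{type 1}}\nu_k\min\{x,x_k\}\le2\ln K\int_0^x\frac{\mathbb 1[h(u)\le T]}{h(u)}\,du\le2f(x).$$
For type 2, regularity gives $\nu_k\min\{x,x_k\}\le f(\min\{x,x_k\})$. These terms sum to at most $2f(x)$ over $k<\bar k$, and the term $k=\bar k$ is at most $f(x)$. Thus $\sum_k\nu_k\min\{x,x_k\}\le5f(x)$.

The terms $\nu_kx_k/K$ with $k<\bar k$ sum to at most half of this. If $\bar k$ is guarded, (13) gives $\nu_{\bar k}x_{\bar k}/K\le f(x_{\bar k})/K\le f(x)$. The total is at most $9f(x)$.

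*The second sum.* We have $\bar z_k\le3\ln K/\nu_k$. For type 1, $\sum\ln K/\nu_k=\sum h(x_k)\le4h(x)$.

For type 2, let $g(u)=u/f(u)$, which is nondecreasing by regularity. By (13), $\ln K/\nu_k=g(x_k)\ln K\le2h(x)$. We use this for the last two type 2 epochs. For any other type 2 epoch $k$, the next type 2 epoch $k'$ satisfies $k'<\bar k$. Regularity gives $x_{k'}\ge Kx_{k'-1}$, so
$$g(x_k)\ln K\le\int_{x_{k'-1}}^{x_{k'}}g(u)\frac{du}u=\int_{x_{k'-1}}^{x_{k'}}\frac{du}{f(u)} .$$
By (II) at $x_{\bar k-1}$, these terms sum to at most $h(x)$. Altogether $\sum_k\bar z_k\le3(4+4+1)h(x)$. ∎

**Proof of Theorem 2.** With full information, $R_T(i)=\widehat R(i)$. For bandits, $\ell_t(i_t)=\sum_iw_t(i)(q_t(i)+\gamma)\ell_t(i)$ and $\mathbb E\widehat L(i)\le\sum_t\ell_t(i)$. So in all settings
$$R_T(i)\le\mathbb E\widehat R(i)+\gamma N=\mathbb E\widehat R(i)+\lambda .$$
The tower rule gives $\mathbb E\widehat D(i)\le D_T(i)$ and $\mathbb E\sum_{t,i}w_t(i)^2q_t(i)\le N$. By regularity and Lemma 4,
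$$\mathbb Ef(\widehat X_T)\le f(X_T)\,\mathbb E\big[1+\widehat X_T/X_T\big]\le6f(X_T),$$
and likewise for $h$. Since $1/\gamma=\lambda/\ln K$, Lemma 3 with $x=\widehat X_T$ yields $\mathbb EQ\le Cf(X_T)$.

If the final epoch is unguarded, then $\widehat R(i)\le T\le2h(\widehat X_T)$. Otherwise $\widehat R(i)\le Q+27h(\widehat X_T)$ by Lemmas 2 and 3. As $f\le h$, this proves $R_T(i)\le Ch(X_T)$.

For every $j$, Lemma 2 also gives
$$R_T(i)\le Cf(X_T)+\frac{\ln(4^jK)}{\eta_j}+10\eta_jD_T(i).$$
Let $\eta^\star=\sqrt{\ln(KT)/D_T(i)}$, which may be infinite. Since $D_T(i)\le T^2$, we have $\eta^\star\ge1/T\ge\eta_J$. If $\eta^\star\ge\eta_1$, take $j=1$, for which $\ln(4K)/\eta_1\le24\lambda$. Otherwise take the $j$ with $\eta^\star/2<\eta_j\le\eta^\star$. In both cases $R_T(i)\le C\big(f(X_T)+\sqrt{D_T(i)\ln(KT)}\big)$. ∎

**Proof of Corollary 4.** Let $\Lambda=2\ln K\ln(eT)$ and $h(x)=f(x)+\Lambda x/f(x)$. This function is nondecreasing and regular. If $h(x)\le T$ then $x\le T^2$, so $\ln(x/N)\le\ln T$. Splitting the integrals at $N$ gives
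$$\ln K\int_0^x\frac{du}{h(u)}\le\lambda+\frac{f(x)\ln K\ln T}\Lambda\le2f(x),\qquad\int_0^x\frac{du}{f(u)}\le2\lambda+\frac{x\ln T}{f(x)}\le2h(x).$$
Hence $(2f,2h)$ is admissible, and Theorem 2 applies. ∎
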